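# Exact Ranking from Herding Agents: A Sharp Threshold in the Constant-Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents take turns comparing pairs of $n$ items whose true order is uniformly random. Each agent has a private signal that is correct with a known probability $p>1/2$, and she sees all earlier actions on her pair. Left alone, every pair settles into a herd that is wrong with constant probability. We ask what an organizer can recover if it may select the pairs and pass on information about past actions, and the agents know its policy.

Exact recovery of the whole ranking has a sharp threshold $p^*\approx0.7008$, the root in $(1/2,1)$ of
$$\sqrt{p(1-p)}+p\sqrt{2(1-p)}=1.$$
Above $p^*$, selecting the pairs is enough: $n^{2-\varepsilon}$ agents suffice, with no messages, payments or stubborn agents. Below $p^*$, every policy fails with high probability, however many agents it uses. There, the top $n^x$ items can be listed exactly for $x<\kappa(p)$ and not for $x>\kappa(p)$, where $\kappa(p)>0$ is explicit.

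These algorithms use the fact that a pair's history lists only actions. If agents can also tell which predecessors on their pair followed their signals, then the whole ranking is unrecoverable for every $p<1$. We determine the top-$k$ exponent in that case too.

## 1 Introduction

People who answer a question one after another tend to stop using their own evidence. Once a few answers agree, a rational agent copies them, and her successors learn nothing from her [2,3]. When private signals have bounded strength, the resulting herd is wrong with positive probability [16].

Haddadan and Gao [9] introduced a version of this problem in which the hidden truth is a ranking. Each agent compares one pair of items after seeing the earlier actions on that pair. Every pair herds, yet $O(n\log n)$ agents suffice to place the best items in a shortlist of length $O(\log n)$.

Exact answers are harder, because no comparison with a third item distinguishes two items that are adjacent in the ranking. They prove that an algorithm reading the herds' verdicts misses the best item with constant probability. To get exact answers they add *stubborn* agents, who ignore the history.

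Their agents herd in the same way however the pair was chosen. A Bayesian who knows the algorithm, however, also learns from the fact that she was asked, and from any advice she receives. This leads to our question.

> *If every agent is rational and sees every earlier action on her pair, how much of the ranking can be recovered exactly?*

The answer rests on a simple device. After a rough sort, the algorithm knows the true order of almost all pairs, and it can use them as *decoys*. Suppose an important pair has received two votes for the same item. Along with it, the algorithm presents many decoys with the same history, chosen so that the two votes are wrong on half of them. The next agent now finds the history uninformative, and she reports her signal.

Each use of this device consumes decoys. We find the best possible rate of consumption, and this rate determines the threshold.

**Related Work.** With independent repeated comparisons, $O(n\log n)$ queries sort exactly for every $p>1/2$ [7]. With one persistent answer per pair, Braverman and Mossel [5] obtain maximum dislocation $O(\log n)$ and total dislocation $O(n)$, and these orders are optimal [8]. Haddadan and Gao treat herding as persistent noise. We show that agents who know the algorithm fall strictly between these two models. We use the algorithm of [5] as a subroutine.

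The idea of hiding exploration among recommendations that benefit the agent comes from incentivized exploration, developed by Kremer, Mansour and Perry [12], Che and Hörner [6], and Mansour, Slivkins and Syrgkanis [13]. It is a form of Bayesian persuasion [11]. In the basic models of that literature the planner hides the past. Here the entire history of the question is visible, so the decoys must reproduce that history. Other remedies for herding use agents who reveal their signals [14,15], restricted observation [1], or transfers [4].

Our Lemma 1 builds on the overturning principle of Smith and Sørensen [16]. It is related to the tail bound on the number of action switches proved by Hann-Caruthers, Martynov and Tamuz [10]. We need a bound that holds under arbitrary side information and has the optimal constant.

**Summary of Contributions.** We work in the constant-error model, which is also the setting of the lower bounds in [9]. The algorithms of [9] allow more general noise. Throughout, the prior is uniform, $p$ is known, and agents know the algorithm and their own index.

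1. *A threshold for the whole ranking.* For $p>p^*$, strategic selection alone recovers the exact ranking. So does private advice to agents who arrive at random pairs. For $p<p^*$, no combination of selection and advice succeeds. This includes showing agents other pairs' histories so that they can reason by transitivity.
2. *Optimal exponents below the threshold.* For $p\le p^*$ we determine, up to factors $n^{o(1)}$, the least failure probability of exact top-$k$ retrieval for every budget $n^y$ with $y>1$. We also determine the least expected total dislocation. In particular, stubborn agents are never needed to find the best item.
3. *The price of transparency.* If agents can tell which predecessors on their pair followed their signals, exact top-$k$ retrieval remains possible for polynomially large $k$. We find the optimal exponent, which is less than $1$ for every $p<1$.

## 2 The Model of Social Learning and Local Herding

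There are $n$ items, whose true order $\succ$ is uniformly random. Fix $p\in(1/2,1)$ and put
$$q=1-p,\qquad r=p/q,\qquad z=\sqrt{pq},\qquad F=\binom n2 .$$
Asymptotic statements are for fixed $p$ and $n\to\infty$.

**Noisy Private Signals.** Give each pair an arbitrary orientation $e=(a,b)$. Write $\sigma_e=+$ if $a\succ b$, and $\sigma_e=-$ otherwise. Signals and actions are also written as signs, and $\bar s$ is the sign opposite to $s$. An agent assigned to $e$ receives the signal $\sigma_e$ with probability $p$, and errors are independent.

For a word $h$ of signs, let $S(h)$ be the number of pluses minus the number of minuses. Given $\sigma_e=\sigma$, the probability that $|h|$ signals spell $h$ is
$$P_\sigma(h)=z^{|h|}r^{\sigma S(h)/2}. \tag{1}$$
We write $P_{\min}(h)$ and $P_{\max}(h)$ for the smaller and larger of $P_+(h)$ and $P_-(h)$.

**Agent Actions.** At step $t$, a *scheme* assigns a pair and a possibly empty message to agent $v_t$. Both are functions of earlier actions and of an independent random seed. At the end the scheme outputs a ranking. It never observes the order or the signals directly.

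Agent $v_t$ knows the scheme. She sees $t$, her pair, her message, her signal, and the *history* of her pair, meaning the ordered list of earlier actions on it. She announces the more probable sign, and follows her signal in case of a tie. This determines all behavior by induction on $t$.

An agent is *responsive* if her odds before seeing her signal lie in $[1/r,r]$. A responsive agent reports her signal, and any other agent ignores it. The *revealed word* of a pair is the subsequence of its history contributed by responsive agents.

We single out three kinds of schemes.

- A *selection scheme* sends no messages.
- In a *passive scheme*, the pairs are independent and uniformly random, and only the messages are chosen.
- In a *transparent scheme*, each agent's information before her signal determines which earlier agents on her pair were responsive. This holds, for example, if she is told their indices and messages.

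A scheme *retrieves the top $k$* if the first $k$ entries of its output are the best $k$ items in the correct order. The *total dislocation* of an output is the sum, over items, of the distance between output position and true position.

**Blocks.** A *block* is a word $s^\ell\bar s$ with $\ell\ge1$, that is, a run followed by one dissent. A word is *complete* if it is a concatenation of blocks. Every word is uniquely of the form $g$ or $gs^\ell$ with $g$ complete and $\ell\ge1$. Its number of blocks is that of $g$.

This parsing is greedy, so a word has at least $j$ blocks exactly when it has $j$ disjoint segments that each contain both signs. Hence inserting letters never lowers the number of blocks.

The next lemma says that no scheme can postpone local herding for long.

**Lemma 1.** *In any scheme with at most $N\le\infty$ agents, for every $j\ge1$, the expected number of pairs whose history reaches $j$ blocks is at most $(2q)^j\min(N,F)$.*

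*Proof.* Fix $e$, and let $E_h$ be the event that $h$ is a prefix of its final history. The event $E_{hs}$ is the disjoint union, over $t$, of the events that $v_t$ is given $e$ with history $h$ and announces $s$. Each of these is determined by the information of $v_t$, and on it she gives $s$ probability at least $1/2$. Therefore
$$\mathbb P(E_{hs})\le2\,\mathbb P(E_{hs},\ \sigma_e=s). \tag{2}$$
She also does at least as well as she would by following her signal, so
$$\sum_s\mathbb P(E_{hs},\ \sigma_e=\bar s)\le q\,\mathbb P(E_{h+}\cup E_{h-}). \tag{3}$$
For fixed $g$ and $s$, the events $E_{gs^\ell\bar s}$ with $\ell\ge1$ are disjoint subsets of $E_{gs}$. Applying (2) and then (3),
$$\sum_{s,\ell}\mathbb P(E_{gs^\ell\bar s})\le2\sum_s\mathbb P(E_{gs},\ \sigma_e=\bar s)\le2q\,\mathbb P(E_{g+}\cup E_{g-}).$$
By induction, $e$ reaches $j$ blocks with probability at most $(2q)^j\,\mathbb P(e\text{ is queried})$. Now sum over $e$. ∎

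## 3 Exact Inference Despite Herding

Two rates govern the problem:
$$\mu=2q,\qquad \lambda=\sum_{\text{blocks }f}z^{|f|}=\frac{2z^2}{1-z}.$$
By Lemma 1, at most about $n^2\mu^j$ pairs can be kept active for $j$ blocks. We will see that after $j$ blocks of signals, about $k\lambda^j$ adjacent pairs among the top $k$ are still decided wrongly. Exact retrieval requires the second quantity to vanish before the first does.

The Appendix checks that $\mu<\lambda<1$. Define
$$\alpha=\frac{\ln(1/\lambda)}{\ln(\lambda/\mu)},\qquad \kappa=\frac{2\alpha}{1+\alpha}=\frac{2\ln\lambda}{\ln\mu}. \tag{4}$$
The Appendix also shows that $\alpha-1$ has the sign of $p-p^*$.

**Theorem 1 (the whole ranking).**

*(a) If $p>p^*$, there are $\varepsilon>0$ and a selection scheme with at most $n^{2-\varepsilon}$ agents that, for large $n$, outputs the true ranking with probability at least $1-n^{-\varepsilon}$. A passive scheme with three possible nonempty messages and $O(n^2\log n)$ agents has the same success guarantee.*

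*(b) If $p<p^*$, every scheme, with any number of agents, outputs the true ranking with probability $o(1)$.*

**Theorem 2 (optimal exponents).** *Let $p\le p^*$ and $k=\lfloor n^x\rfloor$ with $0\le x\le1$. Allow $n^y$ agents, where $1<y\le\infty$, and put*
$$E=(1+\alpha)x-\alpha\min(y,2).$$

*(a) If $E>0$, every scheme retrieves the top $k$ with probability $o(1)$.*

*(b) If $E\le0$, the least failure probability is $n^{E+o(1)}$.*

*(c) With unlimited agents, the least expected total dislocation is $n^{1-\alpha+o(1)}$.*

*Parts (b) and (c) remain true if only selection schemes are allowed. For $y=\infty$, they also remain true if only passive schemes are allowed.*

For transparent schemes the two rates become
$$\mu_0=\frac{q}{1-2z^2},\qquad\lambda_0=\frac{z}{1-2z^2}.$$
Define $\alpha_0$ and $\kappa_0$ from them as in (4). Then $0<\alpha_0<1$ for every $p$ (see the Appendix).

**Theorem 3 (transparency).** *For every $p\in(1/2,1)$, statements (a)–(c) of Theorem 2 hold for the class of transparent schemes, with $y=\infty$ and $\alpha_0$ in place of $\alpha$. Passive transparent schemes attain these exponents. In particular, every transparent scheme outputs the true ranking with probability $o(1)$.*

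With unlimited agents, the critical list length is thus $n^\kappa$ in general and $n^{\kappa_0}$ under transparency.

| $p$ | $0.55$ | $0.6$ | $2/3$ | $0.9$ |
|---|---|---|---|---|
| $\kappa$ | $0.29$ | $0.55$ | $0.86$ | whole ranking |
| $\kappa_0$ | $0.26$ | $0.45$ | $0.64$ | $0.96$ |

### 3.1 Strategic Selection with Decoys

We use the following result of Braverman and Mossel [5, Theorems 3–5].

**Fact.** *For every $B>0$ there is a constant $C$ with the following property. Given access to one signal per pair, a randomized algorithm reads at most $Cn\ln n$ of them and returns an order. For large $n$, with probability at least $1-n^{-B}$, every item in this order is within $d=\lceil C\ln n\rceil$ of its true position.*

We always run this algorithm after a secret, uniformly random relabeling of the items. Call its output the *rough order*, and let $G$ be the event that the guarantee holds.

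A pair is *near* if its rough positions differ by at most $2d$, and *far* otherwise. On $G$, the rough order is correct on every far pair. A *target* is a near pair with an item among the first $k+d$ rough positions. There are at most
$$M=2d(k+d)$$
targets.

**Plans.** Each query to a target or decoy is labeled *open* or *repeat*. We want the agent to report her signal on an open query, and to copy the last action on a repeat query.

A *plan* specifies numbers $o_\sigma(h),\rho_\sigma(h)\ge0$. They are the probabilities that a decoy with true sign $\sigma$ reaches the word $h$ and is then labeled open or repeat, respectively. They must be unchanged when $\sigma$ and all letters of $h$ are flipped. We also require $o_\sigma(\emptyset)=1$, $\rho_\sigma(\emptyset)=0$, and the following conditions, for some constants $c\in(0,1)$ and $\xi>1$.

- **(P1)** $o_\sigma(hs)+\rho_\sigma(hs)\le A_\sigma(hs)$, where
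$$A_\sigma(hs)=o_\sigma(h)P_\sigma(s)+\rho_\sigma(h)\,\mathbf 1[h\text{ ends in }s].$$
- **(P2)** For both signs $\sigma$, we have $o_\sigma(h)\ge c^{|h|}$ and $o_\sigma(h)/o_{\bar\sigma}(h)\le r/\xi$.
- **(P3)** If $h$ ends in $s$, then either $\rho_+(h)=\rho_-(h)=0$, or $\rho_{\bar s}(h)\ge c^{|h|}$ and $\rho_s(h)/\rho_{\bar s}(h)\ge\xi r$.

Condition (P1) says that decoys can be discarded but not created. Conditions (P2) and (P3) will make the intended actions strictly optimal. Put $A_\sigma(\emptyset)=1$ and
$$m(h)=\min_\sigma o_\sigma(h),\qquad Z(a)=\sum_hP_{\min}(h)\left(\frac{P_{\max}(h)}{m(h)}\right)^a,$$
where the sum runs over all finite words.

Fix a plan and $a>0$ with $Z(a)<\infty$. Choose $R=\Theta(\log n)$ with $(2z)^R\le n^{-2a}$. Then choose the constant $B$ so large that
$$n^{-B}\le\min\{c^R/n,\ n^{-2a-2}\}. \tag{5}$$
Let $D$ be an integer with $1\le D\le n^2/3$.

**Algorithm 1: DecoyRank.**

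1. Compute the rough order using exactly $\lceil Cn\ln n\rceil$ agents, all on distinct pairs. Pad with random unused pairs if necessary.
2. Choose a random far pair, the *filler*, and present it to $R$ agents. Actions on the filler are always ignored. Choose $D$ decoys uniformly from the unused far pairs. There are enough of these for large $n$.
3. For $i=1,\dots,R$, consider each unretired target or decoy whose history $h$ has length $i-1$.
   - If it is a decoy with rough sign $\sigma$, label it open with probability $o_\sigma(h)/A_\sigma(h)$ and repeat with probability $\rho_\sigma(h)/A_\sigma(h)$. Otherwise retire it.
   - If it is a target, label it open if
   $$D\,m(h)\ge M\ln n\cdot P_{\max}(h), \tag{6}$$
   and retire it otherwise.

   The next $D+M$ agents form the open batch, and the following $D+M$ form the repeat batch. Put the labeled pairs in uniformly random distinct slots of their batches. Put the filler in all remaining slots.
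4. Orient each target by the majority of its history, and every other pair by the rough order. Output the items in decreasing order of wins.

This is a selection scheme with $O(D\log n+n\log^2n)$ agents. No label is announced: an agent deduces her label from her index.

**A road map to the proof.** Condition (6) keeps a target in play only while decoys with the same history greatly outnumber targets in expectation. Lemma 2 deduces that agents act as intended. Lemma 3 bounds the errors caused by retiring targets. Lemma 4 constructs a plan that consumes decoys at essentially the rate allowed by Lemma 1.

**Lemma 2.** *For large $n$, agents in Step 1 and agents on open pairs report their signals. Agents on repeat pairs copy the last action.*

*Proof.* We use induction on the agent's index. While the claim holds, the joint law of the order and the execution is invariant under relabeling the items, apart from the ignored filler actions.

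An agent in Step 1 sees an empty history. Exchanging her two items shows that her odds are $1$, so she reports her signal.

An agent in Step 3 recognizes the filler, since only its history has length at least $R$. Suppose she is given another pair $e$ with history $h$. Let $X_\sigma$ be the probability that $\sigma_e=\sigma$ and that $e$ receives her batch's label at history $h$. Slots are uniform, so her odds are $X_+/X_-$.

By symmetry:

- $e$ is a decoy with rough sign $\sigma$ with probability $D/(2F)$;
- $e$ is a decoy and $G$ fails with probability at most $n^{-B}D/F$;
- $e$ is a target with true sign $\sigma$ with probability at most $M/(2F)$.

Write $f=o$ for the open batch and $f=\rho$ for the repeat batch. By induction on $|h|$, a decoy whose rough and true signs both equal $\sigma$ receives this label at $h$ with probability $f_\sigma(h)$.

Given the order and Step 1, a target with true sign $\sigma$ reaches $h$ with probability at most
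$$P_\sigma(h)/q. \tag{7}$$
Indeed, at most its first letter was fixed in Step 1, and its other letters are fresh signals. Targets are presented only in open batches and only when (6) holds. Hence
$$X_\sigma=\frac D{2F}\left[f_\sigma(h)+O(n^{-B})+\mathbf 1[f=o]\cdot O\!\left(\frac{m(h)}{\ln n}\right)\right]. \tag{8}$$

If this label can occur at $h$, then $f_\pm(h)\ge c^R$. By (5), the bracket equals $(1+o(1))f_\sigma(h)$, uniformly in $h$. In an open batch, (P2) puts the odds strictly between $1/r$ and $r$. In a repeat batch, (P3) makes the odds in favor of the last action exceed $r$. ∎

**Lemma 3.** *DecoyRank fails to retrieve the top $k$ with probability*
$$O\big(M\,(M\ln n/D)^a\big). \tag{9}$$
*For $k=n$, the same bound holds for its expected total dislocation.*

*Proof.* The final history $h$ of a target either violates (6) or has length $R$. If its majority is wrong or tied, then $P_{\sigma_e}(h)=P_{\min}(h)$. By (7), conditionally on the order and Step 1, the target is oriented wrongly with probability at most
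$$\frac1q\left[\sum_hP_{\min}(h)\left(\frac{M\ln n\cdot P_{\max}(h)}{D\,m(h)}\right)^a+\sum_{|h|=R}P_{\min}(h)\right]
\le\frac1q\left[Z(a)\left(\frac{M\ln n}D\right)^a+(2z)^R\right].$$
So the expected number of wrong targets is bounded by (9). By (5), so is $n^2\,\mathbb P(G^c)$.

On $G$, every pair containing one of the best $k$ items is far or is a target. If no target is wrong, the $i$th best item therefore has $n-i$ wins for $i\le k$. All other items have at most $n-k-1$ wins, so the top $k$ are retrieved.

Now let $k=n$, and suppose that $G$ holds and $L$ targets are wrong. The vector of wins is within $\ell_1$-distance $2L$ of the true vector of wins. Sorting assigns the values $n-1,\dots,0$ to the items so as to minimize the $\ell_1$-distance to the vector of wins. By the triangle inequality, the total dislocation is at most $4L$. ∎

**Lemma 4.** *For every $a\in(0,1]$ with $a<\alpha$, some plan has $Z(a)<\infty$. If $\alpha>1$, some plan has $Z(a)<\infty$ for some $a>1$.*

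*Proof.* Fix $\theta\in(1/r,1)$. Put $b=(1-z)/p$, which is less than $1$ because $z>q$. For a complete word $g$ with blocks $s_i^{\ell_i}\bar s_i$, set
$$W(g)=\prod_i\theta q(1-z)z^{\ell_i-1},\qquad o_\pm(g)=W(g),\qquad\rho_\pm(g)=0.$$
For $h=gs^\ell$ with $\ell\ge1$, put $w=W(g)\,qz^{\ell-1}$ and
$$o_{\bar s}(h)=bw,\qquad \rho_{\bar s}(h)=(1-b)w,\qquad o_s(h)=\theta b\,rw,\qquad\rho_s(h)=(1-\theta b)\,rw .$$
Thus the plan uses total mass $w$ at $h$ under the sign $\bar s$, and $rw$ under the sign $s$. We check (P1) for the three kinds of transition.

- *From $g$ to $gs$.* The arriving masses are $qW(g)$ under $\bar s$ and $pW(g)$ under $s$. These are exactly the masses used.
- *From $h$ to $hs$.* Under $\bar s$, the arriving mass is $(1-bp)w=zw$. Under $s$, it is $(1-\theta bq)rw\ge zrw$. The masses used are $zw$ and $zrw$.
- *From $h$ to $h\bar s$.* The arriving masses are $bpw=(1-z)w$ under $\bar s$ and $\theta brwq=\theta(1-z)w$ under $s$. Both are at least $W(h\bar s)=\theta(1-z)w$.

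The open ratios are $1$ or $(\theta r)^{\pm1}$. The repeat ratio is $r(1-\theta b)/(1-b)>r$. All nonzero values are at least $c^{|h|}$ for a suitable $c$. So (P2) and (P3) hold.

By (1), $P_{\min}(h)P_{\max}(h)^a\le\zeta^{|h|}$, where $\zeta=z^{1+a}r^{\max(a-1,0)/2}$. Also $m(g)=W(g)$ and $m(gs^\ell)=bqz^{\ell-1}W(g)$. If $\zeta<z^a$, the sum over the unfinished run converges, and factoring over blocks gives
$$Z(a)\le O(1)\sum_{j\ge0}\Gamma^j,\qquad
\Gamma=2\sum_{\ell\ge1}\frac{\zeta^{\ell+1}}{\big(\theta q(1-z)z^{\ell-1}\big)^a}=\frac{2\zeta^2}{\big(\theta q(1-z)\big)^a\,(1-\zeta z^{-a})}.$$
For $a\le1$ we have $\zeta z^{-a}=z$, and so
$$\Gamma=\frac{\lambda^{1+a}}{(\theta\mu)^a}.$$
If $a<\alpha$, this is less than $1$ for $\theta$ close to $1$. If $\alpha>1$, choose $\theta$ so that $\Gamma<1$ at $a=1$. By continuity, both $\zeta<z^a$ and $\Gamma<1$ persist for slightly larger $a$. ∎

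### 3.2 Passive Arrivals with Advice

The same guarantees hold when nature selects the pairs.

**Lemma 5.** *Suppose a plan has $Z(a)<\infty$. Then a passive scheme with three possible nonempty messages and $O(n^2\log n)$ agents satisfies the conclusions of Lemma 3 with $D=F$. If $\rho\equiv0$, a transparent passive scheme does so as well.*

*Proof.* In the first stage, send no messages until every pair has had an agent. Each pair then follows the classical process: agents report their signals until the margin reaches two, and then they herd. Let $Q_\sigma(g)$ be the probability that the first $|g|$ actions of this process spell $g$ when the true sign is $\sigma$. For every possible $g$,
$$r^{-2}\le Q_+(g)/Q_-(g)\le r^2.$$
Write $Q_{\min}(g)$ for the smaller of the two values.

Compute the rough order from the first action on each pair, which is a signal. A far pair with first-stage history $g$ and rough sign $\sigma$ becomes a decoy with probability $Q_{\min}(g)/Q_\sigma(g)$.

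In the second stage, let $h$ denote only the second-stage actions on a pair. When an agent arrives at an unretired target or decoy with $|h|<R$, apply the labeling rule of Step 3 with $D=F$. If the pair is labeled, tell her the label. Every other second-stage agent receives a third message, and her action is ignored. Finish as in Step 4, taking majorities of the words $h$.

We verify the intended behavior by induction on the agent's index. Condition on the entire sequence of arriving pairs. The order and the first actions keep their symmetric joint law, and $\mathbb P(\sigma_e=\sigma,\ g)=Q_\sigma(g)/2$, where $g$ stands for the event that $e$ has first-stage history $g$.

If an event $H$ is determined by the order, the first actions and the seed of the rough sort, then
$$\mathbb P(H,\ \sigma_e=\sigma,\ g)\le\mathbb P(H)\,Q_\sigma(g)/q.$$
Apply this to the events that $e$ is near, that $G$ fails, and that $e$ is a target. Their probabilities are $O(\log n/n)$, at most $n^{-B}$, and at most $M/F$, respectively.

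As in (8), the probability that $\sigma_e=\sigma$ and that $e$ gets a given label at history $gh$ is therefore
$$\frac{Q_{\min}(g)}2\left[(1-o(1))f_\sigma(h)+O(n^{-B})+\mathbf 1[f=o]\cdot O\!\left(\frac{m(h)}{\ln n}\right)\right].$$
So the odds lie in the required range for every arrival sequence. The requirements are linear inequalities that depend only on the label and the last action. They therefore survive averaging over arrival sequences.

The proof of Lemma 3 now applies. By a Chernoff bound, $O(n^2\log n)$ arrivals complete both stages with probability at least $1-n^{-B}$, and we stop at that deadline.

Finally, suppose $\rho\equiv0$, and tell every agent the indices and messages of her predecessors on her pair. This makes the scheme transparent. On an unretired target or decoy, all past labels are open. The new information is then a function of the arrival sequence, on which we have already conditioned. ∎

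*Proof of Theorem 1(a) and the upper bounds in Theorem 2.* Suppose $p>p^*$. Lemma 4 gives a plan with $a>1$. Take $k=n$ and $D=\lfloor n^y\rfloor$ with $1+1/a<y<2$. Then (9) is $n^{1+a-ay+o(1)}$, which is polynomially small, and DecoyRank uses $n^{y+o(1)}$ agents.

Suppose $p\le p^*$, and write $\bar y=\min(y,2)$. Take $D=\lfloor n^{\bar y}/\ln^2n\rfloor$, which respects the budget for large $n$. For each $a<\alpha$, the bound (9) is $n^{(1+a)x-a\bar y+o(1)}$. Let $a$ increase to $\alpha$. The case $x=1$, $\bar y=2$ gives the dislocation bound.

Lemma 5 gives the passive versions. ∎

### 3.3 Lower Bounds for All Schemes

Call a set $\mathcal W$ of words a *stopping set* if an infinite signal sequence almost surely has exactly one prefix in $\mathcal W$. The least probability of error in guessing a uniform sign from this prefix is
$$\epsilon(\mathcal W)=\frac12\sum_{h\in\mathcal W}P_{\min}(h).$$
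Let $\Lambda=\sum_{h\in\mathcal W}z^{|h|}$, and let $\tilde{\mathbb E}$ denote expectation under the weights $z^{|h|}/\Lambda$. By (1) and Jensen's inequality,
$$\epsilon(\mathcal W)=\frac\Lambda2\,\tilde{\mathbb E}\,r^{-|S|/2}\ge\frac\Lambda2\,r^{-\tilde{\mathbb E}|S|/2}. \tag{10}$$
Say that a pair *overflows* if its revealed word properly extends a word of $\mathcal W$.

**Lemma 6.** *Fix a scheme and a stopping set $\mathcal W$. Let $\nu$ be the expected number of overflowing pairs, and let $k'=\max(1,\lfloor k/2\rfloor)$. The scheme retrieves the top $k$ with probability at most*
$$(1-\epsilon(\mathcal W))^{k'}+\nu .$$
*Its expected total dislocation is at least $\lfloor n/2\rfloor\,\epsilon(\mathcal W)-\nu$.*

*Proof.* Give each pair an infinite stack of signals, and let its responsive agents draw from the stack in order. Responsiveness is decided before the signal is drawn, and other agents' signals affect nothing. So the execution is a function of the stacks and the seed.

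Let $e_i$ be the unordered pair of items with true ranks $2i-1$ and $2i$. Give an observer the following data:

- the seed, the pairs $e_1,\dots,e_{k'}$, and the order of the remaining items;
- the stacks of all other pairs;
- for each $i\le k'$, the prefix of the stack of $e_i$ that lies in $\mathcal W$.

Swapping adjacent items changes the sign of no other pair. Hence, given the first two kinds of data, the signs $\sigma_{e_i}$ are independent and uniform. Each is observed only through its own prefix. The observer therefore guesses all of them with probability at most $(1-\epsilon(\mathcal W))^{k'}$.

On the other hand, she can reproduce the scheme's output unless some $e_i$ overflows, which has probability at most $\nu$. A correct top-$k$ list determines all $k'$ signs. This proves the first claim.

For the second claim, apply the same argument to a single $e_i$. The output inverts it with probability at least $\epsilon(\mathcal W)-\mathbb P(e_i\text{ overflows})$. Sum over $i\le\lfloor n/2\rfloor$. These pairs are disjoint, and each inverted one contains a misplaced item. ∎

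*Proof of Theorem 1(b) and the lower bounds in Theorem 2.* Let $\mathcal W_j$ consist of the complete words with $j$ blocks. Then $\Lambda=\lambda^j$. Under $\tilde{\mathbb E}$ the blocks are independent and identically distributed, and their margins are symmetric with finite variance. So $\tilde{\mathbb E}|S|=O(\sqrt j)$.

The revealed word is a subsequence of the history, so an overflowing pair has at least $j$ blocks in its history. By (10) and Lemma 1,
$$\epsilon(\mathcal W_j)\ge\lambda^je^{-O(\sqrt j)},\qquad \nu\le n^{\bar y}\mu^j. \tag{11}$$

Write $U=\ln(1/\lambda)$ and $V=\ln(1/\mu)$, so that $\alpha=U/(V-U)$. For $j=\lceil\tau\ln n\rceil$ with a constant $\tau>0$, (11) gives
$$k'\epsilon(\mathcal W_j)\ge n^{x-\tau U-o(1)},\qquad\nu\le n^{\bar y-\tau V}.$$

If $E>0$, then $\bar y/V<x/U$. Choose $\tau$ strictly between these two numbers. Both terms in the success bound of Lemma 6 then tend to zero. This proves Theorem 2(a). Taking $x=1$ and $\bar y=2$ proves Theorem 1(b), since then $E=1-\alpha$.

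If $E\le0$, take $\tau>\tau_0=(\bar y-x)/(V-U)$. Then
$$\bar y-\tau V<x-\tau U<x-\tau_0U=E\le0 .$$
By Lemma 6, the failure probability is at least $n^{x-\tau U-o(1)}$. Let $\tau$ decrease to $\tau_0$.

Finally, take $\bar y=2$ and $\tau>1/(V-U)$. Lemma 6 gives expected total dislocation at least $n^{1-\tau U-o(1)}$. Letting $\tau$ decrease to $1/(V-U)$ gives $n^{1-\alpha-o(1)}$. ∎

**Remark.** The argument for $E>0$ holds for every $p$. So even above the threshold, recovering the whole ranking requires $n^{1+1/\alpha-o(1)}$ agents. This is polynomially more than the $O(n\log n)$ needed with independent comparisons.

### 3.4 Top-$k$ Retrieval with Transparent Histories

Under transparency, a different statistic takes the place of blocks. Read a word as a walk on $\{-1,0,1\}$ starting at $0$. A step that would leave this set is called a *push*, and it leaves the position unchanged. Let $\chi(h)$ be the final position and $u(h)$ the number of pushes. Define
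$$\Phi_\sigma(h)=z^{|h|}\,r^{(\sigma\chi(h)-u(h))/2}.$$
By (1), $\Phi_\sigma(hs)=\Phi_\sigma(h)P_\sigma(s)$, except when $s$ is a push and $\sigma=s$. In that case
$$\Phi_s(hs)=\Phi_s(h)P_s(s)/r=r\,\Phi_{\bar s}(hs). \tag{12}$$

**Lemma 7.** *In a transparent scheme, let $X_\sigma(h)$ be the probability that $\sigma_e=\sigma$ and that the revealed word of $e$ properly extends $h$. Then $X_\sigma(h)\le\Phi_\sigma(h)/2$.*

*Proof.* The revealed word properly extends $h$ exactly when some responsive agent is given $e$ while its revealed word is $h$. By transparency, she knows this before seeing her signal. Her odds lie in $[1/r,r]$, so summing over agents gives $X_\sigma(h)\le rX_{\bar\sigma}(h)$.

We also have $X_\sigma(\emptyset)\le1/2$ and $X_\sigma(hs)\le X_\sigma(h)P_\sigma(s)$. This gives the inductive step except when $s$ is a push and $\sigma=s$. In that case, use $X_s(hs)\le rX_{\bar s}(hs)$ and (12). ∎

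*Proof of Theorem 3.* Let $\mathcal W_j$ consist of the words that end at their $j$th push.

Starting from an endpoint, the walk makes some number of two-step trips through $0$, each ending at either endpoint, and then pushes. With weight $z$ per letter, these segments have total weight
$$z\sum_{i\ge0}(2z^2)^i=\lambda_0. \tag{13}$$
Including the very first step gives $\Lambda=2z\lambda_0^j$.

The segments that change endpoint carry a fraction $z^2$ of the weight in (13). Under $\tilde{\mathbb E}$, the signs of the pushes therefore form a stationary symmetric two-state Markov chain with switching probability $z^2$. Their sum is $S-\chi$, so $\tilde{\mathbb E}|S|=O(\sqrt j)$. By (10) and Lemma 7,
$$\epsilon(\mathcal W_j)\ge\lambda_0^je^{-O(\sqrt j)},\qquad \nu\le F\,r^{(1-j)/2}\,\Lambda\le n^2\mu_0^j,$$
where we used $\mu_0=\lambda_0/\sqrt r$. These are the bounds (11) with the new rates, and the lower bounds follow as in Section 3.3.

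For the upper bounds, fix $0<a<\alpha_0$ and a small $\eta>0$. Set $\rho\equiv0$ and
$$o_\sigma(h)=\Phi_\sigma(h)\,r^{-\eta(\sigma\chi(h)/2+|h|)} .$$
Each letter changes $\chi$ by at most $1$, so $o_\sigma(hs)\le o_\sigma(h)P_\sigma(s)$. This is (P1). Next, $o_+(h)/o_-(h)=r^{(1-\eta)\chi(h)}$ and
$$m(h)\ge z^{|h|}\,r^{-(1+u(h))/2-\eta|h|}.$$
Together with $o_\sigma(\emptyset)=1$, these give (P2). Condition (P3) holds because $\rho\equiv0$.

Put $z'=zr^{a\eta}$. Since $a<1$, we have $P_{\min}(h)P_{\max}(h)^a\le z^{(1+a)|h|}$. Counting as in (13),
$$Z(a)\le r^{a/2}\sum_h(z')^{|h|}\,r^{au(h)/2}\le O(1)\sum_{j\ge0}\left(\frac{r^{a/2}z'}{1-2z'^2}\right)^j.$$
The condition $a<\alpha_0$ says that $r^{a/2}\lambda_0<1$, so the series converges for small $\eta$. Apply Lemma 5, and let $a$ increase to $\alpha_0$. ∎

## 4 Conclusion and Future Work

When agents reason about the algorithm that queries them, pairs whose order is already known become a resource for learning the others. In the constant-error model, this resource always suffices to list polynomially many top items exactly. It suffices for the whole ranking when $p>p^*$, and it does not when $p<p^*$.

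Three questions remain. First, we do not decide exact recovery at $p=p^*$, where the least expected total dislocation is $n^{o(1)}$. Second, for $p>p^*$ we only place the query complexity of exact ranking between $n^{1+1/\alpha-o(1)}$ and $n^{2-\varepsilon}$. Third, our decoys imitate the targets because all pairs have the same signal accuracy. It would be interesting to find the threshold when nearby items are harder to compare than distant ones.

## Appendix

We verify the elementary claims about the constants. Recall that $q<z<1/2$.

**Order of the rates.** Both $\lambda<1$ and $\lambda_0<1$ are equivalent to $2z^2+z-1=(2z-1)(z+1)<0$. Also $\lambda/\mu=p/(1-z)>1$ and $\lambda_0/\mu_0=\sqrt r>1$. Thus $\alpha$ and $\alpha_0$ are positive and finite.

**The threshold.** The quantity $\alpha-1$ has the sign of $\mu-\lambda^2$. Taking square roots and clearing denominators, this is the sign of $1-\varphi(p)$, where
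$$\varphi(p)=\sqrt{p(1-p)}+p\sqrt{2(1-p)}.$$
Both summands are strictly concave on $[1/2,1]$. Moreover $\varphi(1/2)=1$, $\varphi'(1/2)=1/2$ and $\varphi(1)=0$. Hence $\varphi=1$ has exactly one root $p^*$ in $(1/2,1)$, with $\varphi>1$ before it and $\varphi<1$ after it. Numerically, $p^*=0.7008\ldots$

**The transparent exponent.** We have $\alpha_0<1$ exactly when $\lambda_0^2>\mu_0$. This is equivalent to $p>1-2pq$, that is, to $q(2p-1)>0$. It holds for every $p\in(1/2,1)$.
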